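# EFFECTIVE SAMPLE SIZES IN EXPONENTIAL RANDOM GRAPH AND HYPERGRAPH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a single network reveals about the parameters of an exponential random graph model with arbitrary subgraph statistics. It treats uniform hypergraphs of every order, in sparse as well as dense scalings. Each subgraph $F$ of the statistics acts as a sample of size (number of edges)$^2$/(number of copies of $F$) for one combination of the parameters. A pseudolikelihood estimator attains the resulting hierarchy of rates throughout the parameter space, whatever the phase structure. The rates are minimax optimal. On a domain that includes almost every dense attractive model, they give the orders of all eigenvalues of the Fisher information, and the estimator is asymptotically normal. Consistent estimation is possible exactly when the subgraphs that are much rarer than pairs of edges linearly separate the statistics. Thus more parameters can become estimable as the network gets sparser, at explicit thresholds.

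## 1. INTRODUCTION

An exponential random graph model (ERGM) is usually fitted to one observed network. It is then unclear what plays the role of the sample size, or whether the parameters can be estimated at all. For discussions see [CD], [KK] and [SR]. This paper answers both questions for the class of models defined below.

**1.1. Definition of the model.** Fix $r\ge2$, and let $\mathcal E$ be the set of $r$-element subsets of $[n]$. An $r$-graph on $[n]$ is a subset $y\subseteq\mathcal E$, identified with its indicator vector $(y_e)$. Graphs are the case $r=2$. For an $r$-graph $F$, let $|F|$ be its number of edges and $v(F)$ the number of vertices they cover. Let $N_F(y)$ be the number of subsets of $y$ isomorphic to $F$.

Fix $k\ge2$ pairwise non-isomorphic nonempty $r$-graphs $H_1,\dots,H_k$, called motifs, where $H_1$ is a single edge. Put $l_i=|H_i|$. Given a density scale $\rho=\rho_n\in(0,1]$, the model is

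$$
\mathbb P_\beta(y)\propto \rho^{|y|}\exp\Big\{\sum_{i=1}^k\beta_iT_i(y)\Big\},\qquad T_i(y):=\frac{N_{H_i}(y)}{n^{v(H_i)-r}\rho^{\,l_i-1}},\qquad y\in\Omega. \tag{1.1}
$$

With this scaling, adding an edge to a typical $r$-graph of density $\rho$ changes each $T_i$ by order one. For $\rho=1$ the sample space $\Omega$ contains all $r$-graphs, and (1.1) is the usual dense ERGM. For $\rho\to0$ it is specified in section 2.

For graphs with $\rho=1$ and $\beta_2,\dots,\beta_k\ge0$, [BBS] and [CD] showed that the model resembles an Erdős–Rényi graph, or a mixture of such graphs. This suggests that only one parameter can be estimated. The starting point of this paper is the following result, which shows otherwise.

**Theorem.** [M, Theorem 2.3] *In the dense two star model with $\beta_2>0$, away from the critical point, both parameters are consistently estimated by explicit functions of the mean and the sample variance of the degrees.*

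As noted in [M, Remark 2.2], the error has order $n^{-1}$ for the density and $n^{-1/2}$ for the natural parameters. The critical point is treated in [MX]. Both papers use Gaussian auxiliary variables that are specific to two stars.

For other dense graph models, [BN] tests against Erdős–Rényi, and [DF] and [FLSW] study second order effects of two stars and triangles. Recently [LLL] obtained a likelihood expansion whose leading Fisher information has rank one. In [MSW] the pseudolikelihood is shown to be ill conditioned in the attractive edge–triangle model with nonnegative field, and in the edge–three star model. Effective sample sizes in sparse and dense scalings are compared in [KK] for models with independent dyads. One-sample pseudolikelihood bounds for Ising and tensor models are given in [C1], [GM], [DDDK] and [MSB]. These works do not give optimal rates, or a criterion for estimability, for general motifs.

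**1.2. Main results of this paper.** Attach to every subgraph $F$ of a motif the number

$$\nu_F:=\frac{(n^r\rho)^2}{n^{v(F)}\rho^{|F|}}.$$

The results say that the network carries $\nu_F$ observations' worth of information on one combination of the parameters determined by $F$. In the worst case it carries no more.

Theorem 2.1 shows that pseudolikelihood extracts this information at every parameter. Theorem 2.2 shows that on a large domain there is no further information, and determines which models there are contiguous. Theorem 2.3 deduces the minimax rate and a necessary and sufficient condition for consistent estimation. Theorem 2.4 gives confidence regions. The two rates in [M] are $\nu_F^{-1/2}$ for the edge and the two star.

Section 2 states the theorems and proves Theorem 2.3. Section 3 proves the other three from a series of lemmas. Section 4 contains the analysis that depends on the parameter domain, and section 5 gives examples. Two general lemmas are proved in the appendix.

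## 2. DEFINITIONS AND STATEMENT OF RESULTS

Write $\partial_e\varphi(y)=\varphi(y\cup\{e\})-\varphi(y\setminus\{e\})$, $\partial_A=\prod_{e\in A}\partial_e$ and $y_A=\prod_{e\in A}y_e$. For $c\in\mathbb R^k$ put $T_c=\sum_i c_iT_i$. Let $\sigma(x)=1/(1+\exp(-x))$, and let $\mathbb G(q)$ be the law with independent edges of probability $q$. The relation $\asymp$ means that the ratio is bounded above and below by positive constants for large $n$.

Let $\mathcal F$ be the set of isomorphism classes of nonempty subsets of the motifs, and set

$$m:=n^r\rho,\qquad \Phi_F:=n^{v(F)}\rho^{|F|},\qquad a_i:=\frac{r!\,l_i}{|\mathrm{Aut}(H_i)|}.$$

Thus $\nu_F=m^2/\Phi_F$, and the mean of $\partial_eT_i$ under $\mathbb G(x\rho)$ tends to $a_ix^{l_i-1}$. It is assumed throughout that for some $\gamma>0$,

$$\Phi_F\ge n^\gamma m\quad\text{for all }F\in\mathcal F\text{ with }|F|\ge2. \tag{2.1}$$

This says that an edge lies in many copies of $F$. It is automatic for $\rho=1$. Taking $|F|=2$ shows that $m\ge n^\gamma$.

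There are two scalings. Each has a parameter space $\Theta$ and a *regular domain* $\Theta_*\subseteq\Theta$.

- **Dense models:** $\rho=1$. Here $\Omega$ contains all $r$-graphs, $\Theta=\mathbb R^k$, and $\Theta_*=\Theta_1\cup\Theta_2$. The attractive domain $\Theta_1$ consists of those $\beta\in\mathbb R\times(0,\infty)^{k-1}$ for which
$$\Lambda_\beta(x):=\sum_i\frac{\beta_ia_i}{l_i}x^{l_i}-x\log x-(1-x)\log(1-x)$$
has a unique maximizer $p\in[0,1]$, with $\Lambda_\beta''(p)<0$. The weak interaction domain is
$$\Theta_2:=\Big\{\beta:\sum_{i\ge2}|\beta_i|a_i(l_i-1)<4\Big\}.$$

- **Sparse models:** $\rho\to0$. Fix $u>0$, and set
$$\Omega:=\{y:\partial_eT_i(y)\le a_iu^{l_i-1}\text{ for all }e\in\mathcal E,\ i\ge2\},$$
$$\Theta:=\Big\{\beta:\beta_1+\sum_{i\ge2}\beta_i^+a_iu^{l_i-1}<\log u\Big\},$$
$$\Theta_*=\Theta_3:=\Big\{\beta\in\Theta:\sum_{i\ge2}|\beta_i|a_i(l_i-1)u^{l_i-1}<1\Big\}.$$

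These parameter sets are open. The set $\Theta_1$ has full measure in $\mathbb R\times(0,\infty)^{k-1}$. Indeed, fix $\beta_2,\dots,\beta_k$. Uniqueness fails only where the convex function $\beta_1\mapsto\max\Lambda_\beta$ is not differentiable. Also $\Lambda_\beta''$ has finitely many zeros, and each is a critical point for only one $\beta_1$.

**Remark 2.1.** Without a restriction on $\Omega$, an attractive model with $\rho\to0$ is degenerate and does not produce sparse networks. Restricting the support is a known remedy [KPB]. The one used here covers the whole stable sparse phase. To see this, suppose $\beta_2,\dots,\beta_k\ge0$ and the equation $x=\exp(\sum_i\beta_ia_ix^{l_i-1})$ has a root where the right side has slope less than one. Then $\beta\in\Theta_3$ for every $u$ slightly above that root.

If $\beta_2,\dots,\beta_k\le0$, no restriction is needed. By Lemma 3.1 and stochastic domination, any $u>\exp(\beta_1)$ changes the unrestricted law by $o(1)$ in total variation.

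**Definition 2.1.** For $F\in\mathcal F$ let $s_F:=(N_F(H_1),\dots,N_F(H_k))$. These vectors span $\mathbb R^k$, since the matrix $(N_{H_j}(H_i))$ is unitriangular when the motifs are ordered by size. The *effective sample sizes* of the model are

$$\nu_{(j)}:=\max\big\{x:\ \dim\mathrm{span}\{s_F:\nu_F\ge x\}\ge j\big\},\qquad 1\le j\le k.$$

For $t,c\in\mathbb R^k$ put

$$\|c\|_t^2:=\sum_{F\in\mathcal F}\nu_F\Big(\sum_{i}N_F(H_i)\,t_ic_i\Big)^2,\qquad \tau(\beta):=\frac{\mathbb E_\beta T}{m}.$$

Uniformly for $t$ in compact subsets of $(0,\infty)^k$,

$$\text{the $j$th largest eigenvalue of }\|\cdot\|_t^2\text{ is }\asymp\nu_{(j)}. \tag{2.2}$$

For the upper bound, restrict $(t_ic_i)$ to be orthogonal to $\{s_F:\nu_F>\nu_{(j)}\}$. For the lower bound, restrict it to the span of $\{s_F:\nu_F\ge\nu_{(j)}\}$. Then apply the Courant–Fischer formula.

**Definition 2.2.** Let $B\subset\Theta$ be compact, and let $Y\sim\mathbb P_\beta$ with $\beta\in B$. In the dense case put $\theta=1$. In the sparse case choose $u'<u$ with $\beta_1+\sum_{i\ge2}\beta_i^+a_iu^{l_i-1}\le\log u'$ on $B$, and fix $0<\theta<u-u'$. Draw $R\sim\mathbb G(\theta\rho)$ independently of $Y$, and set $Z=Y\cup R$. The estimator $\hat\beta$ is any maximizer over $b\in B$ of

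$$\ell(b):=\sum_{e\in Z}\big[Y_e\log\pi_e(b)+(1-Y_e)\log(1-\pi_e(b))\big],\qquad \pi_e(b):=\sigma\big(\partial_eT_b(Y)-\log\theta\big).$$

In the dense case $Z=\mathcal E$, and this is Besag's pseudolikelihood [B]. In the sparse case it is a logistic regression on the edges and a random sample of non-edges, as proposed for point processes in [BCRW].

The first theorem holds on the whole parameter space.

**Theorem 2.1.** *Let $B\subset\Theta$ be compact. Uniformly in $\beta\in B$,*

$$\|\hat\beta-\beta\|_{T(Y)/m}=O_p(1),\qquad\text{and hence}\qquad|\hat\beta-\beta|=O_p\big(\nu_{(k)}^{-1/2}\big).$$

*There is also $\kappa>0$ such that $\mathrm{Var}_\beta(T_c)\ge\kappa\|c\|^2_{\tau(\beta)}$ for all $\beta\in B$, all $c$ and all large $n$.*

The quadratic form $c\mapsto\mathrm{Var}_\beta(T_c)$ is the Fisher information. The second theorem determines it on the regular domain.

**Theorem 2.2.** *Let $B\subset\Theta_*$ be compact and convex. The following hold uniformly in $\beta,\beta'\in B$ and $c\in\mathbb R^k$.*

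*(a) $\mathrm{Var}_\beta(T_c)\asymp\|c\|^2_{\tau(\beta)}$. In particular the $j$th largest eigenvalue of the Fisher information is $\asymp\nu_{(j)}$.*

*(b) $\mathrm{KL}(\mathbb P_\beta\|\mathbb P_{\beta'})\asymp-\log\sum_y\sqrt{\mathbb P_\beta(y)\mathbb P_{\beta'}(y)}\asymp\|\beta'-\beta\|^2_{\tau(\beta)}$.*

*For $\beta_n,\beta_n'\in B$ put $d_n=\|\beta_n'-\beta_n\|_{\tau(\beta_n)}$. The two laws are mutually contiguous if and only if $d_n=O(1)$. Their total variation distance tends to $0$ if and only if $d_n\to0$, and to $1$ if and only if $d_n\to\infty$.*

For independent edges, part (a) follows from the classical orthogonal decomposition of subgraph counts [J]. The theorem says that, up to constants, dependence enters only through the means $\tau(\beta)$.

Together the two theorems settle the estimation problem.

**Theorem 2.3.** *(a) Let $B\subset\Theta$ be compact, with interior meeting $\Theta_*$. The minimax rate over $B$ is $\varepsilon_n=\min\{1,\nu_{(k)}^{-1/2}\}$. That is, $|\hat\beta-\beta|=O_p(\varepsilon_n)$ uniformly on $B$, and for some $\kappa>0$ and all large $n$,*

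$$\inf_{\tilde\beta}\ \sup_{\beta\in B}\ \mathbb P_\beta\big(|\tilde\beta-\beta|\ge\kappa\varepsilon_n\big)\ge\tfrac14 .$$

*(b) If $\nu_{(k)}\to\infty$, then $\beta$ is uniformly consistently estimable on every compact subset of $\Theta$. Otherwise every sequence of estimators is inconsistent at Lebesgue almost every point of $\Theta_*$.*

*Proof.* Lemma 3.2 below gives $\tau_i(\beta)\asymp1$, so (2.2) applies.

(a) The upper bound is Theorem 2.1. Take a closed ball in $B\cap\Theta_*$ with centre $\beta$. Move from $\beta$ a distance $\eta\varepsilon_n$ along the last eigenvector of $\|\cdot\|_{\tau(\beta)}^2$, to a point $\beta'$. Theorem 2.2 gives $\mathrm{KL}(\mathbb P_\beta\|\mathbb P_{\beta'})\le C\eta^2$. For small $\eta$ the total variation distance is at most $1/2$, and Le Cam's two point bound applies.

(b) The first claim follows from Theorem 2.1. For the second, pass to a subsequence along which $\nu_{(k)}$ is bounded and $\{F:\nu_F>\nu_{(k)}\}$ is constant. Choose $z\ne0$ orthogonal to $s_F$ for all such $F$, and put $c_n(\beta)=(z_i/\tau_i(\beta))_i$. On closed balls in $\Theta_*$ we have $|c_n|\asymp1$ and $\|c_n(\beta)\|_{\tau(\beta)}=O(1)$. The maps $c_n$ are uniformly Lipschitz there, because $\nabla\tau=\mathrm{Cov}(T)/m$ is bounded by Theorem 2.2 and $\nu_F\le m$.

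Suppose $\tilde\beta$ is consistent on a subset of $\Theta_*$ of positive measure. Apply Egorov's theorem to $\mathbb E_\beta\min\{1,|\tilde\beta-\beta|\}$. It gives uniform consistency on a compact set $K$ of measure $|K|>0$, which can be taken in the interior of such a ball.

For small fixed $\eta$, the image of $K$ under $\beta\mapsto\beta+\eta c_n(\beta)$ has measure at least $|K|/2$. It lies in the $C\eta$-neighbourhood of $K$, whose measure is less than $3|K|/2$. So the image meets $K$. This gives $\beta_n,\beta_n'\in K$ that stay apart and have contiguous laws, contradicting uniform consistency. ∎

For the last theorem put $\mathbf U=\nabla\ell$ and $\mathbf J=-\nabla^2\ell$. Let $\mathbf V(b)$ be the symmetric part of

$$\sum_{e\in Y}(1-\pi_e(b))\,\partial_eT\,\big(\partial_e\mathbf U(b)\big)^{\!\top},$$

where $\partial_e$ acts on $Y$ with $Z$ held fixed.

**Theorem 2.4.** *Let $\beta\in\Theta_*$ be an interior point of $B$, and let $\nu_{(k)}\to\infty$. There are deterministic matrices $\Sigma_n$, with $\Sigma_n^{-1}$ comparable to the Fisher information, such that $\Sigma_n^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,\mathrm{Id})$. With $\mathbf J$ and $\mathbf V$ evaluated at $\hat\beta$,*

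$$(\hat\beta-\beta)^\top\mathbf J\,\mathbf V^{-1}\mathbf J\,(\hat\beta-\beta)\xrightarrow{d}\chi^2_k .$$

**Remark 2.2.** Outside $\Theta_*$ the information may be larger than in Theorem 2.2, as it is at the critical point of the two star model [MX]. Theorem 2.1 shows that it is never of smaller order. Its exact order there is not determined here. Densities below the range (2.1), including bounded degree graphs, are not treated.

## 3. PROOFS OF THE MAIN RESULTS

Below $C$ and $\kappa$ are positive constants that may change between lines, and $L=\max_il_i$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. The statistics whose moments are taken below are bounded by powers of $n$. So events of negligible probability contribute negligibly to those moments.

**3.1. Auxiliary variables.** The first lemma is a standard estimate on extension counts (compare [Sp]). A proof is included in the appendix.

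**Lemma 3.1.** *Fix $x,\delta>0$ with $x\rho\le1$, and let $G\sim\mathbb G(x\rho)$. Outside an event of negligible probability, for all $e\in\mathcal E$, $i\ge2$ and $F\in\mathcal F$,*

$$\partial_eT_i(G)\le a_ix^{l_i-1}+\delta,\qquad \rho\sum_{f\ne e}\partial_e\partial_fT_i(G)\le a_i(l_i-1)x^{l_i-2}+\delta,\qquad N_F(G)\asymp\Phi_F .$$

The auxiliary variable $Z$ turns a sparse model into a dense one on a random set of edges. Call $Z$ *good* if $Z\in\Omega$ and $N_F(Z)\le C_0\Phi_F$ for all $F\in\mathcal F$, where $C_0$ is a large constant.

**Lemma 3.2.** *The following hold uniformly on a compact set $B\subset\Theta$.*

*(a) Given a good $Z$, the law of $Y$ is proportional to $\theta^{-|y|}\exp T_\beta(y)$ on the subsets of $Z$.*

*(b) Outside an event of negligible probability, $Z$ is good and $T_i(Y)\asymp m$. Hence $\tau_i(\beta)\asymp1$.*

*(c) If $|A|\le L$, then $\mathbb P(A\subseteq Y)\ge\kappa\rho^{|A|}$ and $\mathbb P(A\subseteq Z\mid Y\setminus A)\le C\rho^{|A|}$.*

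*Proof.* In the dense case (a) is the definition, and $Z=\mathcal E$ is good. In the sparse case,

$$\mathbb P(Y=y,Z=z)=\mathbb P_\beta(y)(\theta\rho)^{|z|-|y|}(1-\theta\rho)^{|\mathcal E|-|z|}\qquad(y\subseteq z).$$

This gives (a), since $\Omega$ is closed under taking subsets. Given all other edges, an edge belongs to $Y$ with probability at most $u'\rho$. So $Y$ and $Z$ are stochastically dominated by $\mathbb G(u'\rho)$ and $\mathbb G((u'+\theta)\rho)$. The same conditional bound gives the second claim in (c). By Lemma 3.1, $Z$ is good outside a negligible event.

In both cases, given a good $Z$, the conditional probabilities $\pi_e(\beta)$ are at least $\kappa$. So $Y$ dominates a $\kappa$-thinning of $Z\supseteq R$. This gives the first claim in (c), and the rest of (b) follows from Lemma 3.1. ∎

**3.2. Pseudolikelihood lemma.** The next lemma concerns general binary random fields and makes no mixing assumption. Its proof is in the appendix.

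**Definition 3.1.** Let $Z$ be a finite set. The *width* of a function $\varphi=\sum_{A\subseteq Z}\hat\varphi_Ay_A$ on $\{0,1\}^Z$ is $\max_e\sum_{A\ni e}|\hat\varphi_A|$. Put

$$\Gamma[\varphi]:=\sum_{\emptyset\ne A\subseteq Z}\big(\partial_A\varphi(Y)\big)^2 .$$

**Lemma 3.3.** *Let $T_0,\dots,T_k$ be any functions on $\{0,1\}^Z$ of degree at most $L$ and width at most $K$. Let $B\subseteq\{|b|\le K\}$ be compact. Let $Y$ have law proportional to $\exp(T_0+T_\beta)$ with $\beta\in B$, and put $\pi_e=\mathbb P(Y_e=1\mid Y_f,\,f\ne e)$. Then, with constants depending only on $k,L,K$:*

*(a) $\mathrm{Var}(\varphi)\ge\kappa\,\mathbb E\Gamma[\varphi]$ for every $\varphi$ of degree at most $L$.*

*(b) $\mathbb E\big(\sum_e(Y_e-\pi_e)\partial_e\varphi\big)^2\le C\,\mathbb E\Gamma[\varphi]$ for every $\varphi$.*

*(c) Any maximizer $\hat\beta$ of the pseudolikelihood over $B$ satisfies $\Gamma[T_{\hat\beta-\beta}]=O_p(1)$.*

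The regular domain enters only through the following inequality, proved in section 4.

**Lemma 3.4.** *Let $\beta_n\to\beta\in\Theta_*$. There are a constant $C$ and a negligible sequence $\epsilon_n$ such that, under $\mathbb P_{\beta_n}$, every function $\varphi$ satisfies*

$$\mathrm{Var}(\varphi)\le C\,\mathbb E\sum_{e\in Y}(\partial_e\varphi)^2+\epsilon_n\|\varphi\|_\infty^2 .$$

By Lemma 3.2(c), the expectation on the right is at most $C\rho\sum_{e}\mathbb E(\partial_e\varphi)^2$.

**3.3. Proofs of Theorem 2.1 and Theorem 2.2.** Both proofs use one counting identity. If $A\subseteq y$, then $\partial_AN_H(y)$ is the number of copies of $H$ in $y$ that contain $A$. Hence

$$\sum_{A\cong F}y_A\,\partial_AT_c(y)=\sum_iN_F(H_i)\,c_i\,T_i(y). \tag{3.1}$$

*Proof of Theorem 2.1.* Condition on a good $Z$. The width of $T_i$ on $\{0,1\}^Z$ is $\max_{e\in Z}\partial_eT_i(Z)\le C$. So Lemma 3.3 applies with $T_0=-|y|\log\theta$. The left side of (3.1) has at most $N_F(Z)\le C_0\Phi_F$ nonzero terms, and the Cauchy–Schwarz inequality gives

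$$\|c\|^2_{T(Y)/m}\le C_0\,\Gamma[T_c]\quad\text{for all }c. \tag{3.2}$$

The bounds on $\hat\beta-\beta$ follow from Lemma 3.3(c), Lemma 3.2(b) and (2.2).

By Lemma 3.3(a), (3.2) and Jensen's inequality,

$$\mathrm{Var}(T_c)\ge\mathbb E\,\mathrm{Var}(T_c\mid Z)\ge\kappa\|c\|^2_{\tau(\beta)}-\epsilon_n|c|^2$$

with $\epsilon_n$ negligible. The last term is absorbed, because $\|c\|_{\tau(\beta)}^2\ge n^{-C}|c|^2$ by (2.2). ∎

*Proof of Theorem 2.2.* (a) Only the upper bound remains. By compactness it suffices to prove it along convergent sequences of parameters, so Lemma 3.4 is available. Iterating such an inequality over higher derivatives is a standard device (see [SS]). The point here is to centre $\partial_AT_c$ at its mean *given* $A\subseteq Y$, which (3.1) computes exactly.

Put $\mu_A=\mathbb E[\partial_AT_c\mid A\subseteq Y]$. The function $\partial_AT_c$ depends only on $Y\setminus A$. By Lemma 3.2(c), conditioning on $A\subseteq Y$ changes the law of $Y\setminus A$ by a density at most $C$. Therefore

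$$\mathbb E(\partial_AT_c)^2\le2\mu_A^2+C\,\mathrm{Var}(\partial_AT_c).$$

Let $G_j=\rho^j\sum_{|A|=j}\mathbb E(\partial_AT_c)^2$. Up to negligible multiples of $|c|^2$, Lemma 3.4 gives

$$\mathrm{Var}(T_c)\le CG_1,\qquad G_j\le2\rho^j\sum_{|A|=j}\mu_A^2+CG_{j+1},\qquad G_{L+1}=0 .$$

The law of $Y$ is invariant under relabelling of the vertices. So taking expectations in (3.1) gives, for $A\cong F$,

$$\mu_A=\frac{m\sum_iN_F(H_i)\,\tau_i(\beta)c_i}{N_F(\mathcal E)\,\mathbb P(A\subseteq Y)} .$$

The denominator is at least $\kappa\Phi_F$. Hence $\sum_{A\neq\emptyset}\rho^{|A|}\mu_A^2\le C\|c\|_{\tau(\beta)}^2$. Downward induction on $j$ bounds every $G_j$ by $C\|c\|^2_{\tau(\beta)}$, and (a) follows. With Lemma 3.2(c) this also gives

$$\mathbb E\Gamma[T_c]\le C\|c\|^2_{\tau(\beta)}. \tag{3.3}$$

(b) Put $c=\beta'-\beta$, $d(s)=\|c\|_{\tau(\beta+sc)}$ and $V(s)=\mathrm{Var}_{\beta+sc}(T_c)$ for $0\le s\le1$. Since $\nu_F\le m$, part (a) gives $\mathrm{Var}(T_i)\le Cm$. Thus

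$$\Big|\frac{d}{ds}\tau_i(\beta+sc)\Big|=\frac{|\mathrm{Cov}(T_i,T_c)|}{m}\le Cm^{-1/2}d(s).$$

Using $\nu_F\le m$ again gives $|d'(s)|\le C|c|\,d(s)$. Gronwall's inequality and part (a) yield $V(s)\asymp d(0)^2$. The two divergences in (b) equal $\int_0^1(1-s)V(s)\,ds$ and $\frac12\int_0^1\min(s,1-s)V(s)\,ds$, which proves (b).

The total variation distance tends to $0$ or $1$ exactly when the Hellinger affinity tends to $1$ or $0$. Bounded Kullback–Leibler divergence in both directions implies mutual contiguity. The final assertions follow. ∎

**3.4. Proof of Theorem 2.4.** Studentized limits for conditionally centred sums go back to [CJ]. Here the limit must hold on all $k$ scales at once.

Fix a sequence $c=c_n$ with $\|c\|_{\tau(\beta)}=1$. Then $|c|\to0$ by (2.2), and $\mathbb E\Gamma[T_c]\le C$ by (3.3). Write

$$g_e=\partial_eT_c,\qquad S=c^\top\mathbf U(\beta),\qquad V=c^\top\mathbf V(\beta)c,\qquad J=c^\top\mathbf J(\beta)c.$$

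Work on the event that $Z$ is good, with all indices in $Z$. Put $w_{ef}=\sum_i\partial_e\partial_fT_i(Z)$ for $e\ne f$, and $w_{ee}=1$. This symmetric matrix has bounded row sums.

*Step 1: moments.* Let $Y^e$ be $Y$ with coordinate $e$ flipped. The product rule gives

$$\partial_eS=g_e+\sum_f(Y_f-\pi_f)\partial_fg_e-\sum_f(\partial_e\pi_f)\,g_f(Y^e).$$

Apply Lemma 3.3(b) with $\varphi=g_e$ to the first sum. In the second, use $|\partial_e\pi_f|\le Cw_{ef}$ and $|g_f(Y^e)|\le|g_f|+|\partial_eg_f|$. Summing over $e$,

$$\mathbb E\sum_e(\partial_eS)^2\le C\,\mathbb E\Gamma[T_c]\le C. \tag{3.4}$$

Conditioning on all coordinates but one shows that for any $\varphi$,

$$\mathbb E[S\varphi\mid Z]=\mathbb E\Big[\sum_{e\in Y}(1-\pi_e)g_e\,\partial_e\varphi\ \Big|\ Z\Big]. \tag{3.5}$$

Taking $\varphi=1$, $S$ and $T_c$ gives $\mathbb EV=\mathbb ES^2+o(1)$ and $\mathbb EJ=\mathrm{Cov}(S,T_c)+o(1)$. Both are bounded, by Lemma 3.3(b). Since $\mathrm{Var}(T_c)\asymp1$, Lemma 3.4 gives $\mathbb EJ\ge\kappa$. The Cauchy–Schwarz inequality then gives $\mathbb EV\ge\kappa$.

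*Step 2: concentration of $V$ and $J$.* Write $S=\sum_j\Psi(Z_j,Y_j,\partial_jT(Y))$, where $\Psi$ is smooth with first and second derivatives $O(|c|)$ on the relevant bounded set. Let $\Delta_f$ be the change caused by deleting $f$ from $Y$, or from $R$. This alters only the coordinates $(Y_f,Z_f)$. Taylor's theorem gives

$$|\Delta_f\partial_eS|\le C|c|\,w'_{ef},\qquad w'_{ef}:=\sum_j\Big(w_{je}w_{jf}+\sum_i\partial_j\partial_e\partial_fT_i(Z)\Big).$$

The matrix $w'\ge w$ is again symmetric with bounded row sums.

Both $V$ and $J$ have the form $\sum_e\alpha_eb_e$. For $V$ take $\alpha_e=Y_e(1-\pi_e)g_e$ and $b_e=\partial_eS$. For $J$ take $\alpha_e=Z_e\pi_e(1-\pi_e)g_e$ and $b_e=g_e$. In both cases $|\Delta_f\alpha_e|+|\Delta_fb_e|\le C|c|w'_{ef}$. After the deletion, $|\alpha_e|$ is at most $|g_e|+|\partial_fg_e|$. Hence

$$\sum_f\Big(\Delta_f\sum_e\alpha_eb_e\Big)^2\le C|c|^2\Big(\Gamma[T_c]+\sum_eb_e^2\Big).$$

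Apply Lemma 3.4 to $Y$, and the Efron–Stein inequality to the independent variable $R$. With (3.4) this shows that $\mathrm{Var}(V)$ and $\mathrm{Var}(J)$ tend to zero.

*Step 3: the normal limit.* Let $\phi$ have bounded first and second derivatives. By (3.5), (3.4) and $|g_e|\le C|c|$,

$$\mathbb E[S\phi(S)]=\mathbb E[V\phi'(S)]+o(1)=\mathbb EV\cdot\mathbb E\phi'(S)+o(1).$$

Stein's lemma gives $S/\sqrt{\mathbb EV}\xrightarrow{d}N(0,1)$.

Let $M$ be the matrix of $\|\cdot\|^2_{\tau(\beta)}$. Polarization and the Cramér–Wold device show that every subsequence has a further one along which

$$M^{-1/2}\mathbf JM^{-1/2}\xrightarrow{p}J_0,\qquad M^{-1/2}\mathbf VM^{-1/2}\xrightarrow{p}V_0,\qquad M^{-1/2}\mathbf U\xrightarrow{d}N(0,V_0).$$

Here $J_0$ and $V_0$ are deterministic and positive definite.

By Theorem 2.1, $\hat c:=\hat\beta-\beta\xrightarrow{p}0$. So $\mathbf U(\hat\beta)=0$ with probability tending to one. On the segment from $\beta$ to $\hat\beta$, the weights $\pi_e(1-\pi_e)$ in $\mathbf J$ change by factors $1+O(|\hat c|)$. Hence $M^{1/2}\hat c\xrightarrow{d}N(0,J_0^{-1}V_0J_0^{-1})$. This proves the first claim, with $\Sigma_n=(\mathbb E\mathbf J)^{-1}(\mathbb E\mathbf V)(\mathbb E\mathbf J)^{-1}$.

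It remains to replace $\beta$ by $\hat\beta$ in $\mathbf V$. The difference $d_f=\pi_f(\hat\beta)-\pi_f(\beta)$ satisfies $|d_f|\le|\partial_fT_{\hat c}|\le C|\hat c|$ and $|\partial_ed_f|\le C|\hat c|w_{ef}$. By the product rule and Lemma 3.3(c),

$$\sum_e\Big(\partial_e\sum_fd_fg_f\Big)^2\le C|c|^2\,\Gamma[T_{\hat c}]+C|\hat c|^2\,\Gamma[T_c]=o_p(1).$$

With (3.4) and Cauchy–Schwarz, this gives $c^\top\mathbf V(\hat\beta)c=V+o_p(1)$. The second claim follows. ∎

## 4. THE THREE DOMAINS

This section proves Lemma 3.4. Fix $\beta_n\to\beta\in\Theta_*$. Let $p_e(Y)$ be the conditional probability under $\mathbb P_{\beta_n}$ that $e\in Y$, given all other edges.

**Lemma 4.1.** *There are constants $x,\lambda>0$ with $x\rho\le1$ and*

$$\lambda\sum_{i\ge2}|\beta_i|a_i(l_i-1)x^{l_i-2}<1, \tag{4.1}$$

*and $\lambda\rho$-Lipschitz functions $q_n:\mathbb R\to[0,x\rho]$, with the following property. Outside an event of negligible probability, $p_e(Y)$ equals $\tilde p_e(Y):=q_n(\partial_eT_{\beta_n}(Y))$ for every $e$.*

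Given this lemma, the argument is the same in all domains. The coupling follows [BBS] and [BNN].

*Proof of Lemma 3.4.* Let $G\sim\mathbb G(x\rho)$. The functions $\partial_e\partial_fT_i$ are nonnegative and increasing. So by Lemma 3.1 and (4.1) there is $\kappa_0\in(0,1)$ such that, outside a negligible event,

$$\sum_e|\tilde p_e(y)-\tilde p_e(y')|\le(1-\kappa_0)|y\triangle y'|\qquad\text{for all }y,y'\subseteq G. \tag{4.2}$$

Give every $e$ a Poisson clock of rate one, and attach an independent uniform variable $\xi$ to each ring. Start $X_0,X_0'$ independently from $\mathbb P_{\beta_n}$. At a ring of $e$, each chain sets its coordinate $e$ to $\mathbf 1\{\xi\le\tilde p_e\}$. Let $G_s$ be the stationary process that sets it to $\mathbf 1\{\xi\le x\rho\}$.

Take $t=b\log n$ for a constant $b$. The event $\mathcal A$ that all clocks ring before $t/2$ has probability at least $1-n^r\exp(-t/2)$. On $\mathcal A$, both $X_s$ and $X_s'$ are subsets of $G_s$ for $s\ge t/2$. By (4.2), the function $D(s)=\mathbb E[\mathbf 1_{\mathcal A}|X_s\triangle X_s'|]$ then satisfies $D'\le-\kappa_0D$ up to a negligible term. Thus

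$$\mathbb P(X_t\ne X_t')\le3n^r\exp(-\kappa_0t/2).$$

The Glauber chains that use $p_e$ in place of $\tilde p_e$ are stationary. By Lemma 4.1 they agree with $X$ and $X'$ up to time $t$, outside a negligible event. So their reversible semigroup $P_t$ satisfies

$$\mathrm{Var}(P_t\varphi)\le Cn^r\exp(-\kappa_0t/2)\|\varphi\|_\infty^2 .$$

Expand $\varphi-\mathbb E\varphi$ in eigenfunctions of minus the generator. The part with eigenvalues at most $\kappa_0/8$ has squared norm at most

$$\exp(\kappa_0t/4)\,\mathrm{Var}(P_t\varphi)\le Cn^{r-\kappa_0b/4}\|\varphi\|_\infty^2.$$

The remaining part has squared norm at most $8/\kappa_0$ times the Dirichlet form

$$\sum_e\mathbb E\big[p_e(1-p_e)(\partial_e\varphi)^2\big]\le\mathbb E\sum_{e\in Y}(\partial_e\varphi)^2.$$

Since $b$ is arbitrary, the lemma follows. ∎

**4.1. Weak interaction and sparse domains: $\beta\in\Theta_2$ or $\beta\in\Theta_3$.**

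*Proof of Lemma 4.1 in these domains.* For $\Theta_2$ take $q_n=\sigma$, $x=1$ and $\lambda=1/4$.

For $\Theta_3$ take $q_n(s)=\min\{\sigma(s+\log\rho),u\rho\}$ and $x=\lambda=u$. Then $p_e=\tilde p_e$ whenever $Y\cup\{e\}\in\Omega$. Recall that $Y$ is dominated by $G\sim\mathbb G(u'\rho)$ for some $u'<u$. Hence

$$\mathbb P(Y\cup\{e\}\notin\Omega)\le\mathbb P(G\notin\Omega\mid e\in G)\le\frac{\mathbb P(G\notin\Omega)}{u'\rho},$$

which is negligible by Lemma 3.1. ∎

**4.2. Attractive domain: $\beta\in\Theta_1$.** Let $p$ maximize $\Lambda_\beta$, so that $p=\sigma(\sum_i\beta_ia_ip^{l_i-1})$.

**Proposition 4.1.** *For every $\delta>0$, the probability that $\max_e|p_e(Y)-p|>\delta$ is negligible.*

Lemma 4.1 follows. Let $q_n$ be $\sigma$ truncated to $[p-\delta,p+\delta]$, with $x=p+\delta$ and $\lambda=p(1-p)+\delta$. For small $\delta$, (4.1) follows from $\Lambda_\beta''(p)<0$.

For graphs, uniform control of this kind is proved in [BNN, Theorem 4.5] by a cavity argument. The proof below uses the FKG inequality instead, and works for every $r$.

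*Proof of Proposition 4.1.* Put $N=|\mathcal E|$. Let $F$ be a fixed $r$-graph, now allowed to have isolated vertices. Let $t_F(y)$ be the average of $y_{\phi(F)}$ over all injections $\phi$ of its vertices into $[n]$.

*Step 1: global densities.* The claim is that, as $h\to0$,

$$\limsup_{n\to\infty}\frac1N\log\mathbb E\exp\{hN(t_F-p^{|F|})\}\le o(|h|). \tag{4.3}$$

Put $\mathcal H=T_{\beta_n}+hN(t_F-p^{|F|})$, and let $\mathbb Q\propto\exp\mathcal H$. Let $\mathcal G$ be generated by the edges that meet $V_0=\{1,\dots,\lfloor\sqrt n\rfloor\}$, and put $\xi_e=\mathbb E_{\mathbb Q}[Y_e\mid\mathcal G]$.

Fix $e$ disjoint from $V_0$. The function $\partial_e\mathcal H$ is a bounded combination of averages, over placements of vertices outside $e$, of products of edge variables. Every edge in such a product contains a placed vertex. So restricting the placements to $V_0$ gives a $\mathcal G$-measurable function. By exchangeability $V_0$ acts as a uniform random sample, and the restriction changes each average by $o(1)$ in $L^2$.

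Hence the $\mathbb Q$-probability of $e$ given all other edges is $\xi_e+o(1)$ in $L^2$. Replacing the factors of each monomial one at a time gives $\mathbb E_{\mathbb Q}\mathcal H(Y)=\mathbb E_{\mathbb Q}\mathcal H(\xi)+o(N)$, where $\mathcal H$ is extended multilinearly. By subadditivity, the entropy of $\mathbb Q$ is at most $o(N)$ plus the expected sum of the binary entropies of the $\xi_e$.

As in the Hölder step of [CD], use $\xi_A\le|A|^{-1}\sum_{e\in A}\xi_e^{|A|}$ in the terms with $i\ge2$, whose coefficients are positive. Also $|t_F(\xi)-p^{|F|}|\le|F|N^{-1}\sum_e|\xi_e-p|$. The log partition function is the mean of $\mathcal H$ plus the entropy, so

$$\frac1N\log\sum_y\exp\mathcal H(y)\le\max_{0\le x\le1}\big\{\Lambda_\beta(x)+|h|\,|F|\,|x-p|\big\}+o(1).$$

For $h=0$ the left side is at least $\Lambda_\beta(p)-o(1)$, by the Gibbs variational inequality with $\mathbb G(p)$. Since the maximizer is unique, (4.3) follows.

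*Step 2: densities with $r-1$ roots.* Distinguish $r-1$ vertices of $F$. Let $t_F^{\mathbf i}$ be the average over injections that send them to a tuple $\mathbf i$. There are $N'\le n^{r-1}$ such tuples, and $t_F$ is the mean of the $t^{\mathbf i}_F$.

These functions are increasing and identically distributed. The measure $\mathbb P_{\beta_n}$ satisfies the lattice condition of [FKG], so increasing functions are positively correlated. For either sign of $h$,

$$\Big(\mathbb E\exp\Big\{\frac{hN}{N'}\big(t_F^{\mathbf i}-p^{|F|}\big)\Big\}\Big)^{N'}\le\mathbb E\exp\{hN(t_F-p^{|F|})\}.$$

Since $N/N'\ge\kappa n$, (4.3) and Markov's inequality give, for each $\delta>0$ and large $n$,

$$\mathbb P\big(|t_F^{\mathbf i}-p^{|F|}|>\delta\big)\le2\exp(-\kappa_\delta n). \tag{4.4}$$

*Step 3: most edges through each $(r-1)$-set.* Up to $o(1)$, the function $\partial_eT_i/a_i$ is an average of densities rooted at the $r$ vertices of $e$, each with $l_i-1$ edges. Gluing two copies along their roots shows that its square is, up to $o(1)$, an average of such densities with $2(l_i-1)$ edges.

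Averaging over the edges $e$ that contain a fixed $(r-1)$-set $W$ releases one root. By (4.4), outside a negligible event, the average of $(\partial_eT_i/a_i-p^{l_i-1})^2$ over $e\supset W$ is smaller than any fixed constant. So outside a negligible event,

$$\frac1n\sum_{e\supset W}|p_e-p|\le\delta\qquad\text{for every }(r-1)\text{-set }W. \tag{4.5}$$

*Step 4: every edge.* In a rooted density contributing to $\partial_eT_i$, write

$$Y_{f_1}\cdots Y_{f_l}-p^l=\sum_{j=1}^lp^{\,l-j}\,(Y_{f_j}-p)\,Y_{f_1}\cdots Y_{f_{j-1}}.$$

For the $j$th term choose a non-root vertex of $f_j$, and fix the positions of all other vertices. What remains is an average over positions $v$ of $(Y_{W\cup v}-p)G_v$. Here $G_v\in\{0,1\}$ depends on none of the variables $Y_{W\cup v'}$ in this average.

By (4.5) it suffices to bound $X=\sum_v(Y_{W\cup v}-p_{W\cup v})G_v$. This is done as in [C2]. Since $|\partial_{W\cup v}X|\le C$, conditioning on all edges but one gives, for $|s|\le1$,

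$$|\mathbb E[X\exp(sX)]|\le\sum_v\mathbb E|\partial_{W\cup v}\exp(sX)|\le Cn|s|\,\mathbb E\exp(sX).$$

Thus $\mathbb E\exp(sX)\le\exp(Cns^2)$, and $\mathbb P(|X|>\delta n)$ is negligible. A union bound over polynomially many choices gives $\max_{e,i}|\partial_eT_i-a_ip^{l_i-1}|\le C\delta$ outside a negligible event. The proposition follows. ∎

## 5. EXAMPLES

**5.1. Dense hypergraphs.** Here $\nu_F=n^{2r-v(F)}$. Let $v_*$ be the least $v$ for which $\{s_F:v(F)\le v\}$ spans $\mathbb R^k$. The model is consistently estimable if and only if $v_*<2r$, and the minimax rate is then $n^{-(2r-v_*)/2}$.

- The analogue of the two star model has $r$ motifs: the edge, and the pairs of edges that share $j$ vertices for $1\le j\le r-1$. Its effective sample sizes are $n^r,n^{r-1},\dots,n$.

- Suppose the motifs are complete $r$-graphs of distinct orders. Then $s_F$ is proportional to the vector with entries $\binom{v(H_i)}{v(F)}$. A Vandermonde determinant gives $\nu_{(j)}=n^{r+1-j}$. So the model is consistently estimable if and only if $k\le r$, whatever the orders of the cliques.

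**5.2. Sparse graphs.** For $r=2$ put $d=n\rho$. A tree with $j$ edges has $\nu_F=n/d^{\,j-2}$, and a cycle of length $j$ has $\nu_F=n^2/d^{\,j-2}$. Fix any $\epsilon>0$.

- Take the stars with $1,\dots,k$ edges, and $d\ge n^\epsilon$. Then $\nu_{(j)}=n/d^{\,j-2}$. All $k$ parameters are consistently estimable if and only if $d^{\,k-2}=o(n)$.

- In the edge–triangle model with $\rho\ge n^{-1/2+\epsilon}$, the minimax rate is $\sqrt{\rho/n}$. In the edge–three star model with $d\ge n^\epsilon$, it is $n^{-1/2}$. Both statements include $\rho=1$, so the ill conditioning found in [MSW] does not prevent pseudolikelihood from being rate optimal.

- Take the edge, two star, triangle and four cycle, with $\rho\ge n^{-1/2+\epsilon}$. The effective sample sizes are $n^2\rho$, $n/\rho$, $n$ and $\rho^{-2}$, so the minimax error has order $\rho$. This model is not consistently estimable when $\rho=1$, but becomes so once $\rho\to0$, however slowly.

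## 6. APPENDIX

*Proof of Lemma 3.1.* Fix $F\in\mathcal F$, an edge $e_0\in F$ and a set $F'\subseteq F\setminus\{e_0\}$. Let $X=\sum_\phi G_{\phi(F')}$, summed over injections of the vertices of $F$ with $\phi(e_0)=e$. Its mean is $\mu\asymp n^{v(F)-r}\rho^{|F'|}$.

In the expansion of $\mathbb E(X-\mu)^{2j}$, a tuple of copies contributes only if each copy shares an edge with another. Its contribution is then at most $C\rho^{b}$, where $b$ is the number of edges in the union. Order the copies so that at least $j$ of them share an edge with an earlier one. Summing over a copy that meets the earlier ones in the image of $A\ne\emptyset$ gives a factor at most

$$C\mu\,m/\Phi_{A\cup\{e_0\}}\le C\mu n^{-\gamma}.$$

Every other copy gives a factor at most $C\mu$. So $\mathbb E(X-\mu)^{2j}\le C_j\mu^{2j}n^{-\gamma j}$, and $\mathbb P(|X-\mu|>\delta\mu)$ is negligible.

The first two claims concern finite sums of such variables, so a union bound over $e$ proves them. The third follows from $|F|N_F(G)=\sum_{e\in G}\partial_eN_F(G)$ and the Chernoff bound for $|G|$. ∎

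*Proof of Lemma 3.3.* Put $\mathcal H=T_0+T_\beta$. For $e\ne f$ let $w_{ef}$ be the total absolute value of the coefficients, in $T_0,\dots,T_k$, of monomials containing both $e$ and $f$. Then

$$\sum_fw_{ef}\le C,\qquad|\partial_e\partial_f\mathcal H|\le Cw_{ef},\qquad|\partial_e\partial_fT_c|\le|c|\,w_{ef}.$$

*Step 1: proof of (b).* Put $\delta_e=Y_e-(1-Y_e)\exp(\partial_e\mathcal H)$ and $\psi_e=(1-\pi_e)\partial_e\varphi$. Then $(Y_e-\pi_e)\partial_e\varphi=\delta_e\psi_e$. For $e\ne f$, summing over the four values of $(Y_e,Y_f)$ gives a discrete form of the variance formula in [BMP]:

$$\mathbb E[\delta_e\psi_e\delta_f\psi_f]=\mathbb E\Big[Y_eY_f\Big\{\partial_f\psi_e\,\partial_e\psi_f+\big(\exp(-\partial_e\partial_f\mathcal H)-1\big)\psi_e(Y\setminus f)\,\psi_f(Y\setminus e)\Big\}\Big].$$

Here $|\partial_f\psi_e|\le|\partial_e\partial_f\varphi|+Cw_{ef}|\partial_e\varphi|$ and $|\psi_e(Y\setminus f)|\le|\partial_e\varphi|+|\partial_e\partial_f\varphi|$. The diagonal terms are at most $C\,\mathbb E(\partial_e\varphi)^2$. Summing over $e$ and $f$ proves (b).

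*Step 2: thinning.* Conditioning in order to reach weak dependence is used for Ising models in [DDDK]. The conditioning used here is the thinning step of [CFYZ].

Delete each element of $Y$ independently with probability $\epsilon$, and call the result $Y'$. Put $I=Z\setminus Y'$. Let $\mathbb E'$, $\mathrm{Var}'$ and $\pi_e'$ refer to the conditional law given $Y'$. Under this law $(Y_e)_{e\in I}$ has Hamiltonian $\mathcal H'=\mathcal H+(\log\epsilon)\sum_{e\in I}y_e$, with the other coordinates set to one.

We have $|\partial_f\pi'_e|\le C\epsilon w_{ef}$. Fix $\epsilon$ so small that $\sum_e\|\partial_f\pi_e'\|_\infty\le1/2$ for all $f$. The rate one Glauber dynamics then contracts Hamming distance at rate $1/2$. Its spectral gap is therefore at least $1/2$ [LP, Theorem 13.1], which gives

$$\mathrm{Var}'(\varphi)\le\sum_{e\in I}\mathbb E'(\partial_e\varphi)^2 . \tag{6.1}$$

Also $\kappa\le\pi_e'\le1-\kappa$.

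*Step 3: proof of (a).* Let $\Gamma_I[\varphi]$ be the part of $\Gamma[\varphi]$ with $A\subseteq I$. The claim is that for $\varphi$ of degree at most $L$,

$$\mathbb E'\Gamma_I[\varphi]\le C\sum_{\emptyset\ne A\subseteq I}\big(\mathbb E'[Y_A\partial_A\varphi]\big)^2\le C\,\mathrm{Var}'(\varphi). \tag{6.2}$$

Since $\mathbb E'Y_A\ge\kappa$ for $|A|\le L$,

$$\mathbb E'(\partial_A\varphi)^2\le C\big(\mathbb E'[Y_A\partial_A\varphi]\big)^2+C\,\mathrm{Var}'(\partial_A\varphi).$$

The first inequality in (6.2) follows from (6.1) by downward induction on $|A|$.

For the second, define for $1\le|A|\le L$

$$\delta'_A(y)=\prod_{e\in A}(2y_e-1)\cdot\exp\{\mathcal H'(y\cup A)-\mathcal H'(y)\}.$$

A change of variables gives $\mathbb E'[\delta_A'\phi]=\mathbb E'[Y_A\partial_A\phi]$ for every $\phi$. In particular $\mathbb E'\delta_A'=0$.

The norm $\|\phi\|_*=\sum_A2^{|A|}|\hat\phi_A|$ is submultiplicative, and it dominates $\sum_A\|\partial_A\phi\|_\infty$. The exponent in $\delta_A'$ has bounded norm, by the bounds on degree and width. So $\|\delta_A'\|_*\le C$, and

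$$\sum_{A'}\big|\mathbb E'[\delta'_A\delta'_{A'}]\big|=\sum_{A'}\big|\mathbb E'[Y_{A'}\partial_{A'}\delta'_A]\big|\le C.$$

The Gram matrix of the $\delta_A'$ therefore has bounded operator norm. Bessel's inequality for $\varphi-\mathbb E'\varphi$ completes the proof of (6.2).

Finally $\mathrm{Var}(\varphi)\ge\mathbb E\,\mathrm{Var}'(\varphi)$ and $\mathbb E[\Gamma_I[\varphi]\mid Y]\ge\epsilon^L\Gamma[\varphi]$. This proves (a).

*Step 4: comparison of quadratic forms.* Let $Q,Q'$ be random nonnegative quadratic forms on $\mathbb R^k$. Write $Q\preceq Q'$ if $Q\le\xi Q'$ for some $\xi=O_p(1)$. Let $\bar Q$ be a conditional expectation of $Q$. Two facts are needed.

(i) $Q\preceq\bar Q$. This is Markov's inequality for the trace of $Q$ relative to $\bar Q$.

(ii) If the conditional variance of $Q(c)$ is at most $C|c|^2\bar Q(c)$ for every $c$, then $\bar Q\preceq Q+|\cdot|^2$.

To prove (ii), put $M=\bar Q+\lambda|\cdot|^2$. In an $M$-orthonormal basis, polarization shows that each entry of $Q-\bar Q$ has conditional variance at most $C/\lambda$. So $Q\ge\bar Q-M/2$ with probability at least $1-C/\lambda$. On this event $\bar Q\le2Q+\lambda|\cdot|^2$.

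*Step 5: proof of (c).* Put $g_e=\partial_eT_c$. Regard $\Gamma=\Gamma[T_c]$, $\Gamma_I=\Gamma_I[T_c]$, $J=\sum_{e\in Z}g_e^2$ and $J_I=\sum_{e\in I}g_e^2$ as quadratic forms in $c$.

Since $\sum_{A\ni e}(\partial_AT_c)^2\le C|c|^2$, the Efron–Stein inequality gives

$$\mathrm{Var}(\Gamma_I\mid Y)\le C|c|^2\Gamma\le C|c|^2\,\mathbb E[\Gamma_I\mid Y].$$

Next, $|\partial_fJ_I|\le|c|\sum_{e\in I}w_{ef}\,|g_e(Y\cup f)+g_e(Y\setminus f)|$. Fixing one coordinate increases the $\mathbb E'$-mean of a nonnegative function by at most a constant factor. So Cauchy–Schwarz and (6.1) give $\mathrm{Var}'(J_I)\le C|c|^2\,\mathbb E'J_I$.

Combining (i), (ii), (6.1) and (6.2),

$$\Gamma\ \preceq\ \Gamma_I+|\cdot|^2\ \preceq\ \mathbb E'\Gamma_I+|\cdot|^2\ \preceq\ \mathbb E'J_I+|\cdot|^2\ \preceq\ J+|\cdot|^2 . \tag{6.3}$$

With $\varphi=T_c$ in Step 1, the pseudolikelihood score is $S(c)=\sum_e\delta_e\psi_e$. Put $S'(c)=\epsilon^{-1}\sum_{e\in I}\delta'_{\{e\}}\psi_e$. The computation of Step 1 under $\mathbb E'$ gives $\mathbb E'S'(c)^2\le C\,\mathbb E'\Gamma_I$. Also

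$$S'(c)-S(c)=\sum_{e\in Y}\big(\epsilon^{-1}\mathbf 1\{e\in I\}-1\big)\psi_e .$$

Given $Y$, this is a sum of independent centred terms with total variance at most $CJ$. By (i) and (6.3), $S^2\preceq J+|\cdot|^2$.

The conditional log odds are bounded for $|b|\le K$. So Taylor's theorem for the log pseudolikelihood gives, at $\hat c=\hat\beta-\beta$,

$$0\le\ell(\hat\beta)-\ell(\beta)\le S(\hat c)-\kappa J(\hat c).$$

Since $|\hat c|\le2K$ and $S^2\preceq J+|\cdot|^2$, it follows that $J(\hat c)=O_p(1)$. Then (6.3) gives $\Gamma[T_{\hat c}]=O_p(1)$. ∎
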